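# ON NEAR-OPTIMAL ROUTE CHOICE STRATEGIES IN TRANSIT NETWORKS WITH GENERAL HEADWAYS OF BOUNDED THIRD MOMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiess formulated transit route choice with general waiting times as a linear program of exponential size, and obtained a small program only when waiting depends on frequencies alone. We treat headway distributions of any shape whose third moment is at most a fixed multiple of the cube of the mean. Lines are independent stationary renewal processes, met afresh at each visit to a stop, and strategies may revisit nodes.

For every fixed $\varepsilon>0$ we give a linear program that reproduces the general model, with exact link volumes and with waiting time within a factor $1+\varepsilon$. Its size is linear in the number of links, up to a factor logarithmic in that number and in the frequency ratio. We then admit strategies that use the elapsed waiting time and the vehicles seen at the stop. A strategy within $1+\varepsilon$ of the best such strategy is computed in time polynomial in the network size and in the ratio of the longest link time or mean headway to the shortest mean headway.

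For the first model, an exact linear program may need $2^{\Omega(n/\log n)}$ inequalities at a stop with $n$ lines. Without the moment bound, approximating that model within a polynomial factor is NP-hard.

## 1. Introduction

This paper addresses transit route choice when the headways belong to no particular family of distributions. Spiess [17] introduced the optimal strategy model in this generality, with one variable for every subset of the lines at every stop. When waiting is determined by the combined frequency, he reduced the model to linear size. This special case extends the common lines problem of Chriqui and Robillard [4] and became the standard assignment model [13,18]. Spiess also described strategies that react to the time already waited and to the vehicles already seen, but left them out of his analysis.

Observed headways are poorly described by the exponential distribution [11], and both kinds of strategy have since been studied for other distributions.

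For strategies given by sets of attractive lines, the closest work is that of Nonner [14], who also allows a limit on the size of the sets. He proved NP-hardness for general arrival distributions. He gave approximation schemes for uniform and for linearly decreasing waiting time densities, provided that the supports have bounded ratio and trips have boundedly many hops. Nonner and Laumanns [15] solve the uniform case exactly under further assumptions. Bowers et al. [2] give approximation schemes for related one-stage selection problems with nonnegative rewards.

For strategies that react to events at the stop, Datar and Ranade [5] solved the exponential case, and Boyan and Mitzenmacher [3] the case of increasing failure rates. For general distributions and an on-time objective, Liu et al. [12] give a dynamic program that is exponential in the number of lines at a stop. Displays of future arrivals [6] lead to a different model, which we do not consider.

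We obtain approximation schemes for both kinds of strategy under a single moment bound. No assumption is made on the shape of the distributions, on the number of lines at a stop or on the number of transfers. To our knowledge neither result was known. The error at each stop is a small fraction of the *waiting time at that stop*, so relative errors do not compound along a trip.

Section 2 describes the two kinds of strategy, and Section 3 states the model. Section 4 gives the small linear program (Theorem 1). Section 5 gives the algorithm for strategies that use the history at the stop (Theorem 2). Section 6 proves the lower bounds (Theorem 3), and Section 7 discusses what remains open.

## 2. Static and Adaptive Strategies

A *boarding rule* decides, whenever a vehicle arrives, whether the traveler takes it. It may use the elapsed time, all earlier arrivals during this wait, and random choices. A rule is *static* if it takes the first vehicle of a fixed nonempty set $A$ of lines. A *static strategy* assigns a static rule to every node, and an *adaptive strategy* assigns an arbitrary rule.

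As an example, suppose that a trip takes 22 minutes on foot or 10 minutes by bus. The headway of the bus is 4 minutes with probability 0.9 and 44 minutes otherwise. The mean headway is 8 minutes, so the half-headway formula predicts a trip of 14 minutes. The true mean wait is 13 minutes, and the best static rule is to walk. A traveler who waits up to 4 minutes and then walks catches the bus half of the time, and needs $3+5+11=19$ minutes on average.

With several lines, a vehicle that is allowed to pass also gives information about the next vehicle of its line. The state of an adaptive rule therefore has one coordinate for each line already seen.

We keep the independence implicit in [17]: each visit to a node presents new arrival processes. The verbal definition of a feasible strategy in [17] excludes cycles, but the general linear program of that paper does not. We follow the linear program. On acyclic networks there is no difference.

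## 3. The Model

The network has nodes $i\in I$, $m$ links $l\in L$, demands $g_i\ge0$, and a destination $r$ that is reachable from every node and has no outgoing links. The links leaving and entering $i$ form the sets $L_i^+$ and $L_i^-$.

Link $l$ has a riding time $t_l\ge 0$ and a random headway $H_l>0$ with mean $1/f_l$. As in [17], a link without waiting is represented by a high frequency. At each visit to a node, the outgoing links are served by independent stationary renewal processes with these headways.

Our only assumption on the distributions is

$$E H_l^3\le k^2\,(E H_l)^3,\qquad l\in L. \tag{1}$$

Regular headways have $k=1$ and exponential headways have $k=\sqrt6$. Condition (1) covers gamma and lognormal headways of bounded coefficient of variation. It also covers every headway that never exceeds $k$ times its mean.

We take $k$ and $1/\varepsilon$ to be positive integers. An arithmetic operation or an evaluation of a headway or waiting time distribution function counts as one operation.

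Let $X_l$ be the time until the first vehicle of link $l$. Let $G_l$ be its distribution function and $S_l=1-G_l$. The density of $X_l$ is $f_l\Pr[H_l>x]$, so $G_l(x)\le f_lx$. Put $a_l=f_l^2EH_l^2$, which is one plus the squared coefficient of variation. The Cauchy–Schwarz inequality and (1) give $a_l\le k$.

For a boarding rule, let $T$ be the waiting time, let $W=ET<\infty$, and let $P_l$ be the probability of boarding $l$. For a set $A$ of links write $F(A)=\sum_{l\in A}f_l$ and $S_A=\prod_{l\in A}S_l$. The static rule $A$ has

$$W(A)=\int_0^\infty S_A\,dx,\qquad P_l(A)=\int_0^\infty S_{A-l}\,dG_l\quad(l\in A), \tag{2}$$

and $P_l(A)=0$ for $l\notin A$. The following estimates are derived in Appendix A.

**Proposition 1:** Every stopping time $T$ of the history at a node, possibly randomized, satisfies

$$\Pr[X_l\le T]\le 2f_l\,ET. \tag{3}$$

In particular $P_l\le2f_lW$ for every boarding rule. Under (1), every nonempty set $A$ satisfies

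$$P_l(A)\ge \frac{f_l}{a_l}W(A)\quad(l\in A),\qquad \frac1{2F(A)}\le W(A)\le\frac{k}{F(A)}, \tag{4}$$

$$S_A(x)\le\frac{4k^2}{F(A)^2x^2},\qquad \int_x^\infty S_A\le\frac{4k^2}{F(A)^2x}. \tag{5}$$

For volumes $v\ge0$ on the links leaving node $i$, the least total waiting time with which static rules produce these volumes is

$$\omega_i(v)=\min\Big\{\sum_A\lambda_AW(A)\;:\;\sum_A\lambda_AP(A)=v,\ \lambda\ge0\Big\}.$$

This function is positively homogeneous and subadditive. The general model of [17], called P2 there, can now be written

$$\text{Min}\quad\sum_{l\in L}t_lv_l+\sum_{i\ne r}\omega_i\big((v_l)_{l\in L_i^+}\big) \tag{P1}$$

subject to

$$\sum_{l\in L_i^+}v_l-\sum_{l\in L_i^-}v_l=g_i\quad(i\ne r),\qquad v\ge0. \tag{6}$$

We omit the index $i$ when the node is fixed, and write $\|v\|=\max_l v_l/f_l$. The frequency model of [17] is the case $\omega(v)=a\|v\|$ for a constant $a$.

**Proposition 2:** For all $v\ge0$,

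$$\tfrac12\|v\|\le\omega(v)\le\max_l a_lv_l/f_l\le k\|v\|.$$

**Proof:** The lower bound follows from (3). For the upper bound, let $A$ be the support of $v$. Subtract from $v$ the largest multiple of $P(A)$ that leaves it nonnegative, and repeat. Each step shrinks the support.

A link $l$ that is exhausted last belongs to every set used. By (4), its original volume is at least $f_l/a_l$ times the total waiting time spent. □

The customary value $a=1/2$ therefore never overestimates the optimal travel time. By (3) this holds even for adaptive strategies. The frequency model with $a=1$ and frequencies $f_l/a_l$ never underestimates it.

## 4. A Small Linear Program for Static Strategies

We approximate $\omega$ at a node with $n$ outgoing links. Sets of links are grouped by a signature that nearly determines their waiting time and boarding probabilities. Signatures, the separation of large from small items, and linear programming rounding are familiar in stochastic optimization [10,16]. Here Proposition 2 converts the resulting errors in the volumes into a small amount of extra waiting.

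Put

$$\theta=\frac{\varepsilon}{16k},\quad \eta=\frac{\theta}{4k},\quad M=\frac{512k^2}{\eta},\quad d=\frac{8M^2}{\eta},\quad h=\frac Md,\quad \rho=\frac{\eta}{24dM^2}.$$

A *scale* is a power of two $\tau$ between $1/(2\sum_lf_l)$ and $1/f_{\min}$. When working at a given scale we measure time in units of $\tau$. A link is then *small* if $f_l\le\rho$ and *large* if $\rho<f_l\le1$. Other links are not used at this scale. Let

$$q_l=(q_{l0},\dots,q_{ld})=\big(f_l,G_l(h),\dots,G_l(dh)\big).$$

For a small link all entries are at most $M\rho$. The *type* of a large link is $q_l$ rounded down to multiples of $\rho^2$.

A *signature* $\sigma$ consists of:

- a scale;
- a multiset of at most $1/\rho$ types $s$, with multiplicities $n_s$;
- a vector $y\in[0,M]^{d+1}$ of multiples of $\rho$, such that $1/3\le y_0+\sum_sn_ss_0\le1$.

A set $A$ of large and small links *fits* $\sigma$ if its large links have exactly the listed types, and the sum of $q_l$ over its small links is within $3dM\rho$ of $y$ in every coordinate.

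Every nonempty set $A$ fits its *own signature*. This is obtained by taking the scale with $1/2<F(A)\le1$, listing the types of the large links, and rounding the sum over the small links down to multiples of $\rho$.

For $1\le j\le d$, let $e_j$ be $e^{-y_j}$ rounded down to a multiple of $\rho$, and put

$$\hat S_j=e_j\prod_s(1-s_j)^{n_s}.$$

For a small link $l$ put $\hat S_j^l=\hat S_j$. For a large link of a listed type, obtain $\hat S_j^l$ by omitting one factor of that type. Define

$$w^\sigma=h\sum_{j=1}^d\hat S_j,\qquad \pi_l^\sigma=\sum_{j=1}^d\big(G_l(jh)-G_l(jh-h)\big)\hat S_j^l .$$

**Proposition 3:** If $A$ fits $\sigma$, then $|w^\sigma-W(A)|\le\theta W(A)$, and $|\pi_l^\sigma-P_l(A)|\le\theta P_l(A)$ for all $l\in A$.

**Proof:** The frequency $F(A)$ differs from $y_0+\sum n_ss_0$ by at most $\rho+3dM\rho\le1/12$. Hence $1/4\le F(A)\le2$.

We first compare $S_A(jh)$ with $\hat S_j$, and $S_{A-l}(jh)$ with $\hat S_j^l$. Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. The errors are as follows.

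- Replacing the large links by their types contributes at most $\rho$.
- Replacing $1-q_{lj}$ by $e^{-q_{lj}}$ for all small links contributes at most $\frac12\sum q_{lj}^2\le M^2\rho$.
- Passing to $e_j$ contributes at most $3dM\rho+\rho$.
- Omitting one small link contributes at most $M\rho$.

The total is at most $6dM\rho$. Both $S_A$ and $S_{A-l}$ are 2-Lipschitz, so throughout the cell $(jh-h,jh]$ the error is at most $2h+6dM\rho=\eta/(2M)$. The parts of the integrals (2) over $[0,M]$ are therefore within $\eta/2$ of $w^\sigma$ and within $\eta f_l/2$ of $\pi_l^\sigma$.

By (5), the rest of $W(A)$ is at most $64k^2/M\le\eta/2$. For the rest of $P_l(A)$ there are two cases. If $f_l\le1/8$, then $F(A-l)\ge1/8$, and the rest is at most $f_l\int_M^\infty S_{A-l}\le 256k^2f_l/M=\eta f_l/2$. If $f_l>1/8$, it is at most $S_l(M)\le256k^2/M^2\le\eta f_l/2$.

The total errors are thus at most $\eta$ and $\eta f_l$. By (4), $W(A)\ge1/4$ and $P_l(A)\ge f_l/(4k)$, which gives the relative bounds. □

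For each signature we introduce a volume $\mu^\sigma\ge0$. We also introduce a variable $z_l^\sigma$ for each small link and each large link of a listed type. It represents the part of $\mu^\sigma$ for which $l$ is attractive, and it is taken to be zero for all other links. The constraints are

$$0\le z_l^\sigma\le\mu^\sigma,\qquad \sum_{l\text{ of type }s}z_l^\sigma=n_s\mu^\sigma,\qquad y_j\mu^\sigma\le\sum_{l\text{ small}}q_{lj}z_l^\sigma\le(y_j+\rho)\mu^\sigma, \tag{7}$$

for all listed types $s$ and all $0\le j\le d$.

**Proposition 4:** If (7) holds with $\mu^\sigma>0$, there is a random set $A_\sigma$ that always fits $\sigma$ and satisfies $\Pr[l\in A_\sigma]=z_l^\sigma/\mu^\sigma$.

**Proof:** Put $z=z^\sigma/\mu^\sigma$. For each type, the corresponding coordinates of $z$ lie in a cube and have the integer sum $n_s$. They are therefore the mean of a random 0-1 vector with that sum.

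The small coordinates lie in the polytope obtained from the cube by fixing the $d+1$ sums $\sum q_{lj}z_l$ at their current values. Write them as the mean of a random vertex. A vertex has at most $d+1$ fractional coordinates, which we round at random without changing their means. Each sum then lies within $\rho+(d+1)M\rho\le3dM\rho$ of $y_j$. □

Returning to the original unit of time, we connect the signatures through one further variable $w'$:

$$0\le v_l-\sum_\sigma\pi_l^\sigma z_l^\sigma\le\frac{f_l}{k}\,w',\qquad w\ge\Big(1+\frac\varepsilon2\Big)\Big(w'+\sum_\sigma w^\sigma\mu^\sigma\Big). \tag{8}$$

The first constraint is Spiess's frequency constraint, applied to the volume that the signatures leave over. Let $\hat\omega(v)$ be the least $w$ for which (7) and (8) can be satisfied.

**Theorem 1:** Under (1), every $v\ge0$ satisfies

$$\omega(v)\le\hat\omega(v)\le(1+\varepsilon)\,\omega(v).$$

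The system (7), (8) does not depend on riding times or demands. It has at most $2^{\mathrm{poly}(k/\varepsilon)}\,n\log(2nf_{\max}/f_{\min})$ variables, constraints and nonzero coefficients.

**Proof:** There are $O(\log(2nf_{\max}/f_{\min}))$ scales and at most $(1+\rho^{-2})^{d+1}$ types. Since $d$, $M$ and $1/\rho$ are polynomial in $k/\varepsilon$, each scale has $2^{\mathrm{poly}(k/\varepsilon)}$ signatures. Each signature contributes $O(dn+1/\rho)$ coefficients. This proves the size bound.

Write $v'_l=\sum_\sigma\pi_l^\sigma z_l^\sigma$ and $w''=\sum_\sigma w^\sigma\mu^\sigma$.

For the upper bound, let $\lambda$ attain $\omega(v)$. For each set $A$, with own signature $\sigma$, add $\lambda_A/(1+\theta)$ to $\mu^\sigma$ and to every $z_l^\sigma$ with $l\in A$. Then (7) holds. Proposition 3 gives $(1-2\theta)v\le v'\le v$ and $w''\le\omega(v)$. We may therefore take $w'=2k\theta\|v\|$, which is at most $\varepsilon\omega(v)/4$ by Proposition 2. Hence

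$$\hat\omega(v)\le(1+\varepsilon/2)(1+\varepsilon/4)\,\omega(v)\le(1+\varepsilon)\,\omega(v).$$

For the lower bound, take any solution of (7) and (8). With the random sets of Proposition 4, put

$$\lambda_A=(1-\theta)\sum_\sigma\mu^\sigma\Pr[A_\sigma=A],\qquad v''=\sum_A\lambda_AP(A).$$

Proposition 3 gives $(1-2\theta)v'\le v''\le v'$ and $\omega(v'')\le w''$. By Proposition 2, $\|v'\|\le2\|v''\|\le4w''$. Thus $v-v''\ge0$ and $\|v-v''\|\le w'/k+8\theta w''$. Subadditivity and Proposition 2 now give

$$\omega(v)\le w''+w'+8k\theta w''\le w.\qquad\square$$

Applying the theorem at every node yields the linear program

$$\text{Min}\quad\sum_{l\in L}t_lv_l+\sum_{i\ne r}w_i\qquad\text{subject to (6), (7), (8).} \tag{P2}$$

Its optimal volumes can be produced exactly by mixtures of static rules. The cost of doing so is at most the riding time plus $1+\varepsilon$ times the waiting time of any solution of P1.

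For fixed $k$ and headways given as rational distributions of finite support, this is a polynomial-time approximation scheme. The decompositions in Propositions 2 and 4 need only polynomially many sets, by Carathéodory's theorem, and their coefficients (2) are integrals of piecewise polynomials. We solve P1 restricted to these sets, with the $\lambda_A$ as variables. A basic optimal solution has no more positive variables than there are nodes $i\neq r$ carrying flow. It therefore selects exactly one set at each such node, and is a static strategy.

The congestion model of [17, Section 6] also carries over. Let there be several destinations, and let each $t_l$ be a continuous nondecreasing function of the total volume. In P2, replace the riding term by $\sum_l\int_0^{v_l}t_l(x)dx$ and sum the waiting terms over the destinations. At a minimum, the volumes of each destination solve P2 for the prevailing link times. Their total cost is therefore within a factor $1+\varepsilon$ of the least possible at those times.

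## 5. The Algorithm for Adaptive Strategies

Fix a node with $n$ links of total frequency $F$. Give link $l$ a real *reward* $b_l$, and let $b$ denote the reward of the link boarded. Our aim is to find a rule with $Eb>ET$ whenever some rule has $Eb>(1+\varepsilon)ET$.

The difficulty is that a rule may spread its waiting over many time scales, and may pass to a long wait because of a rare observation. We first show that a substantial gain can already be made within a single horizon. We then solve the problem for one horizon.

The constants of Section 4 are no longer needed. Put

$$\eta=\frac{\varepsilon}{48k},\quad\Lambda=7+\frac1\eta,\quad N=\frac{8\Lambda}{\varepsilon},\quad D=2^N,\quad\delta=\Big(\frac{\varepsilon}{320kD}\Big)^2 .$$

Propositions 5 and 6 assume

$$\sum_lf_lb_l^+\le2k. \tag{9}$$

For a *horizon* $x>0$, let the payoff of a boarding rule be $b-T$ if $T\le x$, and $-2x$ otherwise. Let $V(x)$ be the supremum of the expected payoff. Call $x$ *safe* if

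$$F(\{l:b_l\ge-x/2\})\ge\frac{8k}{x\sqrt\delta}.$$

**Proposition 5:** Suppose that (9) holds and that some boarding rule has $Eb>(1+\varepsilon)ET$. Then there is a safe power of two $x\in[1/F,\ b_{\max}/\delta]$ with $V(x)>\delta x$.

**Proof:** Let $W$ be the expected wait of the given rule. Then $1/(2F)\le W<b_{\max}$. By (3) and (9), $Eb^+\le4kW$, and hence $Eb^-\le4kW$. By Markov's inequality, the rule boards a link of

$$B=\{l:b_l\ge-8kW\}$$

with probability at least $1/2$. So (3) gives $F(B)\ge1/(4W)$.

*Choice of horizons.* We use the shifting argument of [9]. Let $y$ be the least power of two with $y\ge80kW/\sqrt\delta$. Consider the $N$ sequences $y_i=D^{i-1}y_1$, $i\ge1$, with $y_1\in\{y,2y,\dots,2^{N-1}y\}$. The powers of two below $T$ sum to at most $2T$. One of these sequences therefore satisfies

$$\Lambda\sum_{i\ge1}y_i\Pr[T>y_i]\le\frac{2\Lambda W}{N}=\frac{\varepsilon W}{4}. \tag{10}$$

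Fix this sequence. We have $\delta y_1\le80kDW\sqrt\delta=\varepsilon W/4$, so $y_1\le b_{\max}/\delta$. Every $x\ge y_1$ is at least $1/F$, and is safe because of the set $B$. We may thus suppose, for a contradiction, that

$$V(x)\le\delta x\quad\text{for all powers of two }x\in[y_1,\ b_{\max}/\delta]. \tag{11}$$

Let $\Gamma_i=\{l:b_l>y_i/\eta\}$. By (9),

$$F(\Gamma_i)\le2k\eta/y_i\le1/(2y_i). \tag{12}$$

Put $\alpha=1+\varepsilon/2$ and, for $i\ge0$,

$$\varphi_i(t)=\alpha t+\Lambda\sum_{j>i}y_j\mathbf 1\{t>y_j\}.$$

A *quitting rule on* $\Gamma$ observes and boards only links of $\Gamma$, and may also stop at any time with reward $b=0$. Let $Y_i$ be the supremum of $E[b-\varphi_i(T)]$ over quitting rules on $\Gamma_i$. We shall prove $Y_i\le y_i$ for all $i\ge1$, by downward induction.

*Truncation.* Suppose that $Y_i\le y_i$. Take a boarding rule or, if $i\ge2$, a quitting rule on $\Gamma_{i-1}$. Let $\xi$ be the first arrival time of a vehicle of $\Gamma_i$. The truncated rule stops at $T'=\min(T,\xi,y_i)$, with reward $b'$ defined as follows.

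- (a) If $T<\xi$ and $T\le y_i$, it acts as the original rule.
- (b) If $\xi\le\min(T,y_i)$, it boards the vehicle arriving at $\xi$.
- (c) If $\min(T,\xi)>y_i$, it stops with reward $-y_i$.

We claim that

$$E[b-\varphi_{i-1}(T)]\le E[b'-T']. \tag{13}$$

We first need a conditional bound. Let $\Gamma\subseteq\Gamma_i$ and $s\le y_i$, and let $Q$ be the event that no vehicle of $\Gamma$ arrives by time $s$. By (12), $\Pr[Q]\ge1/2$. Every quitting rule on $\Gamma$ that waits at least until $s$ on $Q$ satisfies

$$E[\,b-\varphi_i(T)+\alpha s\mid Q\,]\le6y_i. \tag{14}$$

Indeed, a traveler may wait until $s$, follow this rule if $Q$ has occurred, and quit otherwise. This shows that $\Pr[Q]$ times the left side of (14) is at most $Y_i+\alpha s\le3y_i$.

In case (a), the quantities $b-\varphi_{i-1}(T)$ and $b'-\alpha T'$ are equal.

Consider case (b) with a given link $l$ arriving at $\xi$, and put $\Gamma=\Gamma_i-l$ and $s=X_l$. Condition on the random choices of the rule and on the complete trajectories of all links outside $\Gamma$. The event under consideration is then either empty or equal to $Q$. The original rule becomes a quitting rule on $\Gamma$ if boarding any other link is counted as quitting. Its true reward exceeds its reward as a quitting rule by at most $b_l=b'$. Since $\varphi_{i-1}\ge\varphi_i$, (14) shows that the conditional mean of $b-\varphi_{i-1}(T)$ is at most $b'-\alpha T'+6y_i$.

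In case (c), use the same argument with $\Gamma=\Gamma_i$ and $s=y_i$. Rewards outside $\Gamma$ are at most $y_i/\eta$, and $\varphi_{i-1}(T)=\varphi_i(T)+\Lambda y_i$. The conditional mean is at most

$$(1/\eta+6-\Lambda)y_i-\alpha y_i=b'-\alpha T'.$$

By (3) and (12), case (b) has probability at most $4k\eta\,ET'/y_i$. Altogether,

$$E[b-\varphi_{i-1}(T)]\le E[b'-\alpha T']+24k\eta\,ET'.$$

Since $24k\eta=\varepsilon/2$, this is (13).

*Induction.* If $\Gamma_i$ is empty, as it is for all large $i$, then $Y_i=0$. Suppose that $Y_i\le y_i$ with $i\ge2$, and that $\Gamma_{i-1}$ is not empty. Then $2y_i\le2Db_{\max}\le b_{\max}/\delta$, so (11) applies to the horizon $2y_i$.

Truncate a quitting rule on $\Gamma_{i-1}$. Whenever the truncated rule stops without boarding, let the traveler take the next vehicle of $B\setminus\Gamma_{i-1}$. This gives a boarding rule. By (12) these links have total frequency at least $1/(8W)$, and they are independent of the truncated rule. By stationarity and (4), the wait $Z$ for them after time $T'$ has mean at most $8kW$.

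For the horizon $2y_i$, the payoff of this boarding rule is at least $b'-T'-8kW-4Z$. This holds also when the horizon is exceeded, because then $Z>y_i$ and $b'\le0$. By (13) and (11),

$$Y_{i-1}\le V(2y_i)+40kW\le2\delta D\,y_{i-1}+y_1/2\le y_{i-1}.$$

This completes the induction.

Finally, apply (13) with $i=1$ to the given rule. Its right side is an expected payoff for the horizon $y_1$, so it is at most $\delta y_1\le\varepsilon W/4$. By (10), $E\varphi_0(T)\le(1+3\varepsilon/4)W$. Hence $Eb\le(1+\varepsilon)W$, a contradiction. □

Now put

$$\nu=8/\delta,\qquad M=8k\nu/\delta,\qquad R=104kM^2/\delta .$$

**Proposition 6:** Suppose that (9) holds and that $x$ is safe. For fixed $k$ and $\varepsilon$, a number of operations polynomial in $n$ suffices to compute a number $\hat V\ge V(x)-\delta x/4$ and a boarding rule with $E[b-T]\ge\hat V-\delta x/2$. The rule remembers at most $R$ vehicles.

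**Proof:** Choose the unit of time and reward so that $x=1$. Order the links by decreasing reward, and let $A$ be the longest initial segment with $F(A)\le M$. If a next link $l_0$ exists, let $b_0$ be its reward. In that case $F(A+l_0)>M$, so $b_0\le1$ by (9). Otherwise put $b_0=-\infty$.

*An auxiliary problem.* The traveler observes and may board only the links of $A$. At the *ticks* $1/\nu,2/\nu,\dots,1$ he may leave with reward $b_0$. At the last tick he must leave, with reward $\max(b_0,-1)$. His payoff is reward minus time. Actions with reward at most $-2$ are forbidden, since staying to the end is at least as good. All payoffs lie between $-3$ and

$$1+\sum_{l\in A}b_l^+\mathbf 1\{X_l\le1\}. \tag{15}$$

The value of this problem is at least $V(1)-\delta/8$. To see this, follow any boarding rule while simulating the links outside $A$, and leave at the next tick when it boards one of them.

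Conversely, a rule for the auxiliary problem gives a boarding rule with a loss of at most $\delta/4$:

- Instead of leaving with reward $b_0$, take the next vehicle of $A+l_0$. The extra wait is at most the sum of the waits measured from all $\nu$ ticks. By stationarity and (4), its mean is at most $\nu k/M=\delta/8$.
- Instead of leaving at the last tick with reward $-1$, take the next vehicle with reward at least $-1/2$. If $Z$ is the wait for it from time 1, the loss is at most $(Z-1/2)^+$. Since $x$ is safe, (5) bounds its mean by $\delta/8$.

*Rounding.* The *increments* of a link are its first arrival time and its subsequent headways. All increments are independent. The rounded problem is the auxiliary problem with every increment rounded up to a multiple of $R^{-2}$. Simultaneous events are ordered in a fixed way. After more than $R$ vehicles have arrived, the traveler may only wait for the last tick.

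This problem is a decision tree with $O(n^{R+1})$ nodes. Its branching probabilities follow from the distribution functions by independence. Backward induction gives its value $\hat V$ and an optimal rule.

Call an outcome of the unrounded processes *regular* if both of the following hold:

- at most $R$ vehicles of $A$ arrive in $[0,1]$;
- none of them is within $1/R$ of a tick, or of another such vehicle of a different link.

On a regular outcome, rounding delays each of these vehicles by less than $1/R$, and later vehicles remain after time 1. The order of all events up to time 1 is unchanged.

The mean number of vehicles of link $l$ in a fixed set of times is $f_l$ times the measure of that set. Markov's inequality and the independence of the links give

$$\Pr[\text{irregular}]\le\frac{M+2\nu M+M^2}{R}\le\frac{2M^2}R,$$

$$\Pr[X_l\le1,\ \text{irregular}]\le f_l\,\frac{2+2\nu+2M}{R}+f_l\,\frac{2M+2\nu M+M^2}{R}\le\frac{2M^2f_l}R .$$

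In the second line, the first term covers the events that $l$ has more than $R/2$ vehicles, or has a vehicle too close to a tick or to a vehicle of another link. The second term covers the corresponding events among the other links alone, which are independent of $X_l$.

A rule for either problem is a function of its random choices and of the ordered list of past events, each vehicle being recorded with its link and increment. A rule for the rounded problem can be used in the auxiliary problem by rounding the observed increments. A rule for the auxiliary problem can be used in the rounded problem by drawing each increment from its conditional distribution given the rounded value. In both cases the exact and rounded increments have their true joint distribution. If the list is not a possible history for the rule, the traveler waits for the last tick.

On regular outcomes the same decisions are made in both problems. By (15) and (9), either transfer loses at most

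$$\frac1R+(4+2k)\frac{2M^2}{R}\le\frac{13kM^2}{R}=\frac\delta8 .$$

Thus $\hat V\ge V(1)-\delta/4$, and the optimal rounded rule yields a boarding rule with $E[b-T]\ge\hat V-3\delta/8$. □

These propositions give a *test* at a node.

- If (9) fails, return the static rule $A=\{l:b_l>0\}$. By (4) it has $E[b-T]\ge W(A)\ge1/(2F)$.
- Otherwise apply Proposition 6 to every safe power of two in $[1/F,\ b_{\max}/\delta]$. If some horizon has $\hat V\ge3\delta x/4$, return its rule. This rule has $E[b-T]\ge\delta/(4F)$.
- If no horizon qualifies, return nothing. By Proposition 5, every rule then has $Eb\le(1+\varepsilon)ET$.

With the step length $\gamma=\delta/(4mf_{\max})$, the algorithm for the network is as follows.

1. (Initialization) Let $u_i$ be the distance from $i$ to $r$ for the link lengths $t_l+k/f_l$. At each node $i\neq r$ store the rule that waits for the first link of a shortest path.
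2. (Test) Run the test at every node $i\ne r$, with $b_l=u_i-t_l-u_j$ for $l=(i,j)$. If no test returns a rule, STOP.
3. (Update) At one node $i$ whose test returned a rule, store that rule and set $u_i:=u_i-\gamma$. Go to step 2.

Let $\Delta=f_{\max}\cdot\max_l\max(t_l,1/f_l)$.

**Theorem 2:** Fix $k$ and $\varepsilon$, and assume (1). The algorithm stops after a number of operations polynomial in $m$ and $\Delta$. From every node, the expected travel time of the stored strategy is at most the expected riding time plus $1+\varepsilon$ times the expected waiting time of any adaptive strategy from that node. On acyclic networks the same guarantee can be obtained in a number of operations polynomial in $m$ and $\log\Delta$.

**Proof:** At all times, the rule stored at $i$ satisfies

$$E[T+t_l+u_j]\le u_i, \tag{16}$$

where $l=(i,j)$ is the link boarded. This holds initially by (4). It is preserved because a returned rule has $E[b-T]\ge\gamma$ and labels only decrease.

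Sum (16) over the successive visits of a trip. The expected time spent in any number of visits is bounded by $u_i-\min_j u_j$. By (3), each visit has a mean wait of at least $1/(2mf_{\max})$, so the destination is reached almost surely. Since $u_r=0$, the expected travel time from $i$ is at most $u_i$.

In particular the labels remain nonnegative, so there are $O(km^3\Delta/\delta)$ updates. Each test examines $O(\log(km\Delta/\delta))$ horizons.

At termination, every rule at $i$ satisfies

$$u_i\le E[(1+\varepsilon)T+t_l+u_j]. \tag{17}$$

Summing (17) along a trip under any strategy of finite expected travel time proves the guarantee.

On an acyclic network, treat the nodes in reverse topological order. The test returns nothing for $u_i=0$, and returns a rule once $u_i>t_l+u_j+2k/f_l$ for some outgoing link. Bisection finds a multiple $u$ of $\gamma$ such that the test returns nothing at $u$ and returns a rule at $u+\gamma$. Store this rule and set $u_i=u$. Then (16) and (17) both hold. □

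## 6. Limits of the Results

We now show that Theorem 1 cannot be made exact, and that the approximation scheme derived from it cannot do without an assumption such as (1).

We use the following result of Göös, Jain and Watson [8]. There is a family of bounded-degree graphs on $p$ vertices such that every polyhedron projecting onto the independent set polytope has $2^{\Omega(p/\log p)}$ facets.

The subset sum encoding below is standard (see [1]). The encoding of covering constraints in the tail of a minimum follows an idea of Goel, Guha and Munagala [7].

**Theorem 3:**

(a) For infinitely many $n$ there is a node with $n$ links, satisfying (1) with $k=4$, such that every linear system projecting onto $\{(v,w):v\ge0,\ w\ge\omega(v)\}$ has $2^{\Omega(n/\log n)}$ inequalities.

(b) Without (1), it is NP-hard to approximate P1 within any factor polynomial in $m$. This holds on acyclic networks whose headways have rational distributions of finite support.

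**Proof of (a):** Let $\Pr[H_l>x]=(1+x)^{-f_l-1}$ with $f_l\ge4$. The mean is $1/f_l$, and

$$f_l^3EH_l^3=\frac{6f_l^2}{(f_l-1)(f_l-2)}\le16.$$

Here $S_l(x)=(1+x)^{-f_l}$, so $P_l(A)=f_l/F(A)$ and $W(A)=1/(F(A)-1)$. The cone in question is generated by $(0,1)$ and by the vectors

$$\Big((f_l\mathbf 1\{l\in A\})_l,\ \frac{F(A)}{F(A)-1}\Big).$$

For $F,B>1$, strict convexity gives $F/(F-1)\ge(B^2-F)/(B-1)^2$, with equality only at $F=B$. Distinguish a link 0. Then

$$(B-1)^2w+\sum_lv_l\ge B^2v_0/f_0$$

holds on the cone. Among the generators, it is tight exactly when $0\in A$ and $F(A)=B$. The section $v_0=f_0$ of the corresponding face is the convex hull of these generators.

Take a graph from [8]. Delete its isolated vertices, which does not affect the asymptotic bound, and number its edges $e=1,2,\dots$. Create a link of frequency $4^e$ for each edge $e$. For each vertex, create a link whose frequency is the sum of $4^e$ over the incident edges. Put $f_0=4$ and $B=4+\sum_e4^e$. There are $O(p)$ links.

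Among the links other than 0, no carries occur in base 4. A set containing 0 therefore has frequency $B$ exactly when, for every edge, it contains precisely one of the three links of that edge and its endpoints. The section above thus projects onto the independent set polytope, under the coordinates $v_l/f_l$ of the vertex links. Adding equations and projecting require no additional inequalities. □

**Proof of (b):** By Appendix A, $X_l$ is uniform on $[0,H_l^*]$ given the length-biased headway $H_l^*$. Any positive distribution of finite support may be prescribed for $H_l^*$.

Take an instance of vertex cover with $n\ge3$ vertices, edges $1,\dots,J$ and budget $q<n$. Put

$$C=2^{n+1},\quad B=2(n+2)C,\quad \beta=\frac1{4(n+1)^2},\quad x_j=B^{2(q+1)j+1}.$$

Build a stop with one link for each vertex and an additional link 0. Let $c_{lj}=1$ if $l$ is an endpoint of edge $j$, and $c_{lj}=0$ otherwise. Let $H_l^*$ take values in $\{1,x_1,\dots,x_J\}$, with

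$$\Pr[H_l^*\ge x_j]=B^{-2j-2c_{lj}}.$$

These probabilities are nonincreasing in $j$, and all numbers have polynomial length.

With probability at least $1-(n+1)/B^2\ge1-\beta$, all $H_l^*$ equal 1. Hence $|P_0(A)-1/|A||\le\beta$ whenever $0\in A$. Writing $H_A=\min_{l\in A}H_l^*$, we also have

$$\frac{EH_A}{n+2}\le W(A)\le EH_A,\qquad \Pr[H_A\ge x_j]=B^{-2j|A|-2\sum_{l\in A}c_{lj}}.$$

If $A$ consists of link 0 and a cover of size $q$, then $W(A)\le1+J/B\le2$. If $|A|\le q+1$ and $A$ leaves an edge uncovered, then $W(A)\ge B/(n+2)=2C$.

Arrange copies of this stop in $K=16(n+1)^5$ stages, with zero riding times. A node records the stage and the number of times link 0 has been taken. One traveler starts at the first stage. Let $\bar p$ be the midpoint of $1/(q+1)$ and $1/(q+2)$, which is at distance at least $2\beta$ from both. After the last stage, a link of headway 1 leads to the destination. Its riding time is 0 if the count is at least $\bar pK$, and $C$ otherwise.

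If a cover of size $q$ exists, use it together with link 0 at every stage. By Hoeffding's inequality, the count falls short with probability at most $e^{-2K\beta^2}=e^{-2(n+1)}$. The cost is at most $2K+2$.

Suppose that no such cover exists. Call a set *slow* if it contains 0 and has at most $q+1$ links. Every slow set has $W\ge2C$, and every other set has $P_0\le\bar p-\beta$.

A strategy that meets a slow set with probability at least $1/4$ costs at least $C/2$. In any other strategy, replace the slow sets by the set of all links. The count is then dominated by a binomial variable, and reaches $\bar pK$ with probability at most $e^{-2(n+1)}\le1/4$. The original strategy therefore pays $C$ with probability at least $1/2$.

The optimum is thus at most $2K+2$ in the first case and at least $C/2$ in the second. Since $m$ is polynomial in $n$, this gap exceeds every polynomial in $m$ for large $n$. □

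## 7. Conclusions

For independent renewal headways satisfying (1), the general optimal strategy model has a linear programming formulation of nearly linear size, at any fixed relative accuracy in the waiting time. The formulation depends only on the headways, so it also serves for assignment with volume-dependent riding times. The richer strategies that Spiess set aside admit an approximation scheme as well. A nearly optimal traveler needs to remember only a bounded number of vehicles, however many lines serve the stop.

These are statements about complexity, and the constants are far too large for direct use. The size in Theorem 1 is exponential in a power of $k/\varepsilon$. The exponent of $m$ in Theorem 2 is $2^{O(k/\varepsilon^2)}$, and on networks with cycles the dependence on $\Delta$ is only pseudo-polynomial. The bounds following Proposition 2, by contrast, require just two runs of Spiess's algorithm.

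We do not know whether the dependence on $1/\varepsilon$ can be made polynomial, or whether a bound on the second moment would suffice. Dependence between lines or between successive stops is not covered. Neither is the best cycle-free strategy on a network with cycles.

## Appendix A. Bounds on Waiting Times and Link Probabilities

We prove Proposition 1, omitting the index $l$. Let $H^*$ be the length-biased headway, defined by $E\psi(H^*)=fE[H\psi(H)]$. Then

$$S(x)=E(1-x/H^*)^+,\qquad EH^*=a/f,\qquad E(H^*)^2\le k^2/f^2 .$$

*Proof of (3).* Condition on the other links and on the random choices. Before time $X$, all that is known about this link is that no vehicle has come. Hence $\min(T,X)=\min(y,X)$ for a constant $y\in[0,\infty]$, and $\Pr[X\le T]=G(y)$. Since $S(x)\ge1-fx$ and $G(y)/f\le y$,

$$ET\ge\int_0^yS\ge\int_0^{G(y)/f}(1-fx)\,dx\ge\frac{G(y)}{2f}.$$

Averaging gives (3).

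*Proof of (4).* Put $\bar x=EX=a/(2f)$. For $0\le y\le\bar x$ and $h>0$,

$$\min(1,y/h)\ge\frac y{\bar x}-\frac{yh}{4\bar x^2},$$

because the right side is at most 1 and is the tangent to $y/h$ at $h=2\bar x$. Setting $h=H^*$ and taking expectations gives $G(y)\ge y/(2\bar x)$. By monotonicity, for all $y\in[0,\infty]$,

$$G(y)\ge\frac{\min(y,\bar x)}{2\bar x}\ge\frac fa\int_0^yS .$$

Let $y$ be the first arrival time of the other links of $A$, and average. This gives the first inequality of (4). Summing it over $A$, and doing the same with (3), gives the bounds on $W(A)$.

*Proof of (5).* We have $(1-x/h)^+\le e^{-x/h}\le(1+x/(2h))^{-2}$. As a function of $t=h^2$, the last expression has the decreasing derivative $(x/2)(\sqrt t+x/2)^{-3}$, so it is concave. Jensen's inequality gives $S(x)\le(1+fx/(2k))^{-2}$. Multiplying over $A$ yields

$$S_A(x)\le\big(1+F(A)x/(2k)\big)^{-2},$$

which implies both bounds in (5). □
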